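# A Conditional Complexity Dichotomy for Rank Correlation Matrices, with Lower Bounds for the Kendall Interaction Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based interaction filters evaluate a dependence measure on every couple of $p$ features observed $n$ times. For Spearman's $\rho$ this is one matrix product, whereas Kendall's $\tau$ is computed couple by couple, in about $np^2$ operations. We classify all bivariate rank statistics of fixed order by the worst-case cost of computing them exactly on all couples, when $n$ is a fixed power of $p$. For $n\ge p$, polynomials in the mixed power sums of the ranks take $O(np^{1.38})$ operations, and under the hyperclique hypothesis every other statistic needs $np^{3/2-o(1)}$. Under the same hypothesis and for $n\ge p^2$, Kendall's $\tau$ and every statistic consistent against all forms of dependence need $np^{2-o(1)}$. Couple-by-couple evaluation is then optimal for Kendall's $\tau$, Hoeffding's $D$ and the Bergsma–Dassios $\tau^*$. The same bound holds for finding only the top couple of the two-class Kendall Interaction Filter. With $K$ equal classes, $K$ a power of $p$ and $n\le p^{0.15}$, that task has complexity $Kp^{2\pm o(1)}$ under the strong exponential time hypothesis.

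*Keywords:* Interaction screening; Kendall's tau; Permutation patterns; Copulas; Fine-grained complexity.

## 1 Introduction

An interaction screening method that does not assume heredity has to consider all $p(p-1)/2$ couples of features. Its cost therefore depends on how much work different couples can share. Pearson's and Spearman's correlation matrices are matrix products, so fast matrix multiplication applies to them. For Kendall's $\tau$, no comparable saving is known unless $p$ is much larger than $n$.

The Kendall Interaction Filter (KIF) of Anzarmou, Mkhadri and Oualkacha (2020) meets this obstacle, since it computes a Kendall matrix in each class and one in the pooled sample. Its authors reduce the cost to $O(np^2\log n)$ and distribute the couples over processor cores. They also suggest that other dependence measures could replace $\tau$. We ask whether their cost can be improved, and which rank-based replacements would be cheaper.

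### 1.1 Related work

For one couple, $\tau$ takes $O(n\log n)$ operations (Knight, 1966), or slightly fewer (Chan and Pătraşcu, 2010). Near-linear algorithms also exist for the measures of Hoeffding (1948), Blum, Kiefer and Rosenblatt (1961) and Bergsma and Dassios (2014); see Even-Zohar and Leng (2021) and Even-Zohar (2020). Conditional lower bounds are known for counting all patterns of length four in one permutation (Dudek and Gawrychowski, 2020) and for counting inversions in many subintervals (Duraj et al., 2020).

For all couples, Liu et al. (2017) parallelize the computation of $\tau$, and van der Spek and Derumigny (2022) use structural assumptions to build cheaper estimators. Valiant (2015), Karppa, Kaski and Kohonen (2018) and Thanei, Meinshausen and Shah (2018) find a few outstanding correlations or interactions in subquadratic time. We know of no earlier lower bound separating the Kendall matrix from the Spearman matrix, and of no classification of rank statistics by the cost of their matrices.

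### 1.2 Our proposal

We consider every statistic that is a fixed linear combination of permutation pattern counts. Under the hyperclique hypothesis, we show that such a statistic can be computed at the speed of matrix multiplication exactly when it is a polynomial in Spearman-like sums. A second criterion gives the lower bound $np^{2-o(1)}$ for $n\ge p^2$. It applies to Kendall's $\tau$ and to every omnibus measure of dependence. We then prove lower bounds for KIF itself. All these bounds concern exact computation in the worst case.

The main idea is to take alternating differences of a statistic under local rearrangements of the rows. If certain differences are nonzero, the statistic can count cliques in a hypergraph. If they all vanish, its influence function satisfies differential equations that restrict its form.

Several ingredients are borrowed. The cancellation in Lemma 1 is a form of the orthogonality between Lie brackets and shuffles (Ree, 1958). Encoding a hyperclique through pairs of vertices follows Lincoln, Vassilevska Williams and Williams (2018) and Dalirrooyfard and Vassilevska Williams (2022). Theorem 2 uses the split-and-list reduction of Williams (2005), and Theorem 3 adapts Valiant's algorithm.

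Section 2 introduces the statistics and the differences. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Methodology

Let $x,y\in\mathbb R^n$ be columns without ties, with ranks $R_i$ and $R_i'$. A set $I$ of rows induces a permutation $\mathrm{pat}(I)$, which compares the two orders on $I$. By a *rank statistic* we mean
$$
T(x,y)=\sum_{|I|\le k}c(\mathrm{pat}(I)),
$$
where $k$ and the rational coefficients $c$ do not depend on $n$. Its *order* is $k$ if $c$ is nonzero on some pattern of length $k$. Up to normalization, this covers all U- and V-statistics with rational rank kernels. Sums and products of rank statistics are rank statistics, and the order of a product is at most the sum of the orders.

Kendall's statistic $Q=\binom n2\hat\tau$ has $c(12)=1$ and $c(21)=-1$. The mixed power sums
$$
M_{ab}=\sum_{i=1}^nR_i^a(R_i')^b,\qquad a,b\ge0,
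$$
count tuples of $a+b+1$ rows, so they are rank statistics of order at most $a+b+1$. The *$T$-matrix* of a data set lists $T$ on all ordered couples of columns. With $K$ classes of sizes $n_1,\dots,n_K$, the KIF score is
$$
\hat w_{j,l}=\sum_{h=1}^K\frac{n_h}{n}\,\big|\hat\tau_h(j,l)-\hat\tau(j,l)\big|,
$$
where $\hat\tau_h$ is computed within class $h$. Its population version is $w_{j,l}$.

For $T$ of order $k$ and a measure $\mu$ with bounded density on a square, put
$$
\theta_T(\mu)=\frac1{k!}\int c(\mathrm{pat}(z_1,\dots,z_k))\,d\mu^{\otimes k}.
$$
For samples of $(U,V)$ from a copula $\mu$, this is the limit of $T/n^k$. All copulas below have bounded densities. We say that $T$ is

- of *Spearman type* if it is a polynomial in finitely many $M_{ab}$;
- of *regression type* if $\theta_T$ depends on the copula only through $\mathbb E(V^a\mid U)$ and $\mathbb E(U^a\mid V)$, $a<k$;
- *omnibus* if $\theta_T$ takes its value under independence at no other copula.

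Let $L_a$ be the Legendre polynomial of degree $a$ on $[0,1]$. An omnibus statistic is not of regression type, as the density $1+\lambda L_k(u)L_k(v)$ shows for small $\lambda$. Nor is $Q$. Indeed, $1+\lambda\{L_2(u)L_2(v)+L_3(u)L_3(v)\}$ has constant conditional means, while its Kendall's $\tau$ is
$$
2\lambda^2\Big(\iint\mathrm{sgn}(u-u')L_2(u)L_3(u')\,du\,du'\Big)^2>0 .
$$

We now define the differences. Take $k$ labels, called *roles*. A *scheme* consists of

- a *cluster*, which is a possibly empty list $(o,t_1,\dots,t_e)$ of roles;
- a set of *switches*, which are roles outside the cluster;
- distinct real *positions*: one for the whole cluster, two (labelled 0 and 1) for each switch, and one for each remaining role.

A *setting* of the scheme picks one position for each switch. It also builds the cluster outward from $o$, placing each $t_i$ immediately before or immediately after the block formed by $o,t_1,\dots,t_{i-1}$. A setting thus orders the $k$ roles. Its sign has a factor $-1$ for each choice of position 0 and each choice of "after".

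For two schemes $\mathcal X,\mathcal Y$, define
$$
c(\mathcal X,\mathcal Y)=\sum_{\sigma,\sigma'}\mathrm{sign}(\sigma)\,\mathrm{sign}(\sigma')\,c(\mathrm{pat}(\sigma,\sigma')),
$$
where $\sigma,\sigma'$ run over their settings and $\mathrm{pat}(\sigma,\sigma')$ compares the two orders. We use three types of pairs.

- **Type I.** One scheme has no switches, and its cluster contains two roles $o,t$. The other has no cluster, and its switches are $o,t$.
- **Type II.** There are no switches, and the clusters share exactly two roles $o,t$.
- **Type III.** The clusters share exactly one role $o$. The only switch of $\mathcal X$ is a role $s$ in the cluster of $\mathcal Y$. The only switch of $\mathcal Y$ is a role $t$ in the cluster of $\mathcal X$.

Suppose that every row of a data set carries a role. A *transversal* consists of one row of each role. A *query* for a scheme gives a key to each row whose role is in the cluster, and a bit to each row whose role is a switch. It *accepts* a transversal if the cluster rows have equal keys and the switch rows all have bit 1. A key is *private* if no other row has it. Given $\mathcal X$-queries indexed by $j$ and $\mathcal Y$-queries indexed by $l$, let $\Gamma(j,l)$ count the transversals accepted by both.

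As an example, take Kendall's statistic and let both clusters be $(o,t)$. For query $j$, sort the rows by key, then by role, then by row index. The two orders of the roles give two columns $x_j^\pm$, and query $l$ gives $y_l^\pm$ in the same way. The columns $x_j^+$ and $x_j^-$ disagree exactly on the accepted transversals. Hence
$$
Q(x_j^+,y_l^+)+Q(x_j^-,y_l^-)-Q(x_j^+,y_l^-)-Q(x_j^-,y_l^+)=4\,\Gamma(j,l). \tag{1}
$$

## 3 Theoretical results

We begin with two lemmas. Constants may depend on $T$.

**Lemma 1.** *Let $T$ have order $k$. Consider $n$ rows with roles, and $p$ queries for each of two schemes $\mathcal X,\mathcal Y$. All the numbers $c(\mathcal X,\mathcal Y)\Gamma(j,l)$ can be obtained from $2^k$ $T$-matrices, each on $O(p)$ tie-free columns and at most $n$ rows, with $O(np\log n+p^2)$ further operations.*

**Lemma 2.** *Let $T$ have order $k\ge1$.*

i. *Suppose that $c(\mathcal X,\mathcal Y)=0$ for all pairs of type I. Then $\theta_T$ is a polynomial in the copula moments $m_{ab}=\mathbb E(U^aV^b)$, $1\le a,b<k$. Moreover, $T-T_0$ has order less than $k$ for some $T_0$ of Spearman type.*

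ii. *Suppose that $c(\mathcal X,\mathcal Y)=0$ for all pairs of types II and III. Then $T$ is of regression type.*

The lemmas are proved in Appendices A and B.

We work with a random access machine having words of logarithmic length. Algorithms may be randomized and err with probability $1/3$. In Theorems 1 and 2, $\gamma>0$ is fixed, and an algorithm must handle every tie-free input with $p$ columns and at most $n=p^\gamma$ rows. A task *requires* time $t$ if, for every $\epsilon>0$, it has no algorithm running in time $O(tp^{-\epsilon})$. Our conditions are two standard conjectures.

- **(C1)** (Hyperclique hypothesis.) For no $\epsilon>0$ can one decide in time $O(N^{4-\epsilon})$ whether a 3-uniform hypergraph on $N$ vertices contains a tetrahedron, that is, four vertices whose four triples are all edges.
- **(C2)** (Strong exponential time hypothesis.) For every $\epsilon>0$ there is $C$ such that satisfiability of CNF formulas with $N$ variables and $CN$ clauses cannot be decided in time $O(2^{(1-\epsilon)N})$.

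Condition (C1) is from Lincoln et al. (2018), and its failure would give an exponentially faster algorithm for Max-3-SAT. Condition (C2) is stated in the sparse form given by Impagliazzo, Paturi and Zane (2001).

For upper bounds we use two published facts. Two $p\times p$ matrices can be multiplied in $O(p^{2.38})$ operations (Coppersmith and Winograd, 1990). A $p\times p^{0.3}$ matrix can be multiplied by a $p^{0.3}\times p$ matrix in $p^{2+o(1)}$ operations (Le Gall, 2012).

**Theorem 1** (Dichotomy). *Let $T$ be a rank statistic.*

i. *If $T$ is of Spearman type and $\gamma\ge1$, the $T$-matrix can be computed in time $O(np^{1.38})$.*

ii. *Assume (C1). If $T$ is not of Spearman type and $\gamma\ge1$, the $T$-matrix requires time $np^{3/2}$.*

iii. *Assume (C1). If $T$ is not of regression type, the $T$-matrix requires time $np^2$ for $\gamma\ge2$, and time $np^{3/2}$ for $\gamma>1/2$. This applies to Kendall's statistic and to every omnibus rank statistic.*

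iv. *Suppose that $T$ is not of Spearman type and that, for $\gamma=1$, its matrix can be computed in time $O(p^{3-\epsilon})$ with $0<\epsilon<0.6$. Then, for every prime $q$, the zeros of a cubic polynomial in $N$ variables over $\mathbb F_q$ can be counted in randomized time $q^{(1-\epsilon/3)N}(qN)^{O(1)}$.*

The proof is in Appendix C. For $\gamma\ge2$, part iii matches the known upper bounds for $\tau$, $D$, $\tau^*$ and the Blum–Kiefer–Rosenblatt statistic. Part iv is evidence that $np^2$ is also the right order at $n=p$. The algorithms we know for counting zeros, such as that of Lokshtanov et al. (2017), save a fraction of the exponent that vanishes as the prime $q$ grows.

A user of KIF needs only the leading couples, which might be easier to find than a whole matrix. The next result gives lower bounds for that task.

**Theorem 2** (Cost of KIF).

i. *Assume (C1), and consider two classes of equal size. Finding a couple that maximizes $\hat w_{j,l}$ requires time $np^2$ for $\gamma\ge2$. Computing all scores requires time $np^{3/2}$ for $\gamma>1/2$.*

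ii. *Let $0<\kappa<\gamma<1+\kappa$, and allow up to $K=p^\kappa$ classes of equal size. Under (C2), finding a maximizing couple requires time $Kp^2$. If $\gamma\le0.15$, all scores can be computed in time $Kp^{2+o(1)}$.*

The proof is in Appendix D. In its hard instances, many couples have nearly equal large scores. When few population scores are nonzero, the quadratic dependence on $p$ can be avoided.

**Theorem 3** (Sparse scores). *Let the rows be i.i.d. with continuous features, and let $p\ge n$. Assume that all class probabilities are at least $c_1/K$, that $K=O(n^d)$ and $\log p=O(n^\xi)$, and that $w_{j,l}\neq0$ for at most $p$ couples. Here $c_1>0$ and $d,\xi\ge0$. Let $c_0>0$ and $r\ge0$, with $2r+d+\xi<1$. Then there are $\epsilon>0$ and a randomized algorithm that, with probability tending to one, returns exactly*
$$
\hat{\boldsymbol S}=\{(j,l):\hat w_{j,l}>c_0n^{-r}\}
$$
*in time $O(n^3p^{2-\epsilon})$.*

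The proof is in Appendix E. The bound is useful when $n$ is at most a small power of $p$.

## 4 Discussion

Under (C1), a rank statistic of fixed order cannot be both omnibus and as cheap as Spearman's $\rho$ on all couples. The cheap statistics see only finitely many copula moments. Equivalently, they see finitely many of the Legendre coefficients used by Ngounou Bakam and Pommeret (2021) to compare copulas across groups.

The lower bounds do not exclude approximation. For example, one matrix product over disjoint pairs of rows estimates all Kendall coefficients to order $\sqrt{\log p/n}$. Theorem 1 also leaves out measures that are not fixed combinations of pattern counts, such as distance correlation on the original scale.

The exponents are not settled everywhere. Under (C1) alone, a gap remains between our lower bounds and the known algorithms when $1/2<\gamma<2$. A gap also remains for statistics of regression type that are not of Spearman type. Whether the exact Kendall matrix is hard for independent features is another open question.

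## Appendix A. Proof of Lemma 1

For each query and each setting, build a column by sorting the rows on the positions of their roles. A switch row takes position 1 if both its bit and the setting equal 1, and position 0 otherwise. Cluster rows are sorted by key, and then by the order of their roles in the setting. Remaining ties are broken by row index. This gives $O(p)$ tie-free columns.

For a set $A$ of roles, let $T_A$ be $T$ restricted to the rows with roles in $A$. In
$$
\sum_A(-1)^{k-|A|}T_A(x,y),
$$
a set of rows survives only if it meets all $k$ roles. Since it has at most $k$ elements, it is then a transversal. So this sum equals the sum of $c(\mathrm{pat}(I))$ over transversals $I$.

Now sum with signs over the settings for queries $j$ and $l$. A transversal accepted by both is ordered exactly as the settings prescribe, and contributes $c(\mathcal X,\mathcal Y)$. Suppose instead that one query rejects it.

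If a switch row has bit 0, changing that switch reverses the sign and preserves the order of the transversal. Otherwise, let $i$ be the least index for which the row of role $t_i$ has a different key from the row of role $o$. Moving $t_i$ to the other side changes its place only relative to $o,t_1,\dots,t_{i-1}$. In the transversal these comparisons are decided by the keys, so again the sign is reversed and the order is preserved. In both cases the terms cancel in pairs. $\square$

## Appendix B. Proof of Lemma 2

Fix a copula density $f$. Let $\mathcal X$ have the cluster $(o,t_1,\dots,t_e)$ at position $x$, and let $\mathcal Y$ have the cluster $(o,s_1,\dots,s_g)$ at position $y$. The clusters share only $o$, and there are no switches. Put $t_i$ at position $v_i$ in $\mathcal Y$, and $s_i$ at position $u_i$ in $\mathcal X$. The other $m=k-1-e-g$ roles take their two positions from points $z_1,\dots,z_m\in[0,1]^2$. Define
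$$
G_{e,g}(x,y;\boldsymbol v,\boldsymbol u)=\frac1{m!}\int c(\mathcal X,\mathcal Y)\prod_{i=1}^mf(z_i)\,dz_i ,
$$
with $G_{e,g}=0$ if $m<0$. Positions on the same axis are taken distinct. The function $G_{0,0}$ is the derivative of $\theta_T$:
$$
\frac{d}{d\lambda}\theta_T(f+\lambda\Delta)\Big|_{\lambda=0}=\iint G_{0,0}\,\Delta . \tag{B.1}
$$

Take $g=0$ and fix the points $z_i$. The integrand is a step function of $x$. When $x$ passes the abscissa of some $z_i$, that point moves from just after the cluster to just before it. The jump is therefore the value of $c$ with that point appended to the cluster. Summing over the $m$ points and applying Fubini's theorem shows that $G_{e,0}$ is absolutely continuous in $x$, with
$$
\partial_xG_{e,0}(x,y;\boldsymbol v)=\int_0^1G_{e+1,0}(x,y;(\boldsymbol v,v))\,f(x,v)\,dv . \tag{B.2}
$$
In the same way, on intervals of $y$ containing no $v_i$,
$$
\partial_yG_{e,g}(x,y;\boldsymbol v,\boldsymbol u)=\int_0^1G_{e,g+1}(x,y;\boldsymbol v,(\boldsymbol u,u))\,f(u,y)\,du . \tag{B.3}
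$$
The jump at $y=v_i$ is obtained by appending $t_i$ to the cluster of $\mathcal Y$. It is thus an integral of values of $c$ on pairs of type II.

**Part i.** Fix $y\ne y'$ and set
$$
D_e(x)=G_{e,0}(x,y;\boldsymbol v)-G_{e,0}(x,y';\boldsymbol v).
$$
Changing one $v_i$ changes $D_e$ by an integral of values of $c$ on pairs of type I. So $D_e$ does not depend on $\boldsymbol v$. Since $f$ has uniform margins, (B.2) gives $D_e'=D_{e+1}$. As $D_k=0$, the function $D_0$ is a polynomial of degree less than $k$. Together with the transposed argument, this gives
$$
\iint G_{0,0}(x,y)L_a(x)L_b(y)\,dx\,dy=0\qquad\text{if }a,b\ge1\text{ and }\max(a,b)\ge k .
$$

Suppose that two copula densities have the same $m_{ab}$ for $1\le a,b<k$. Their difference has nonzero Legendre coefficients only at the indices just displayed. By Parseval's identity and (B.1), $\theta_T$ is constant on the segment joining them.

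Let $\Pi f$ be the orthogonal projection of $f$ on polynomials of degree less than $k$ in each variable. For small $\lambda>0$, both $1+\lambda(f-1)$ and $1+\lambda(\Pi f-1)$ are copula densities with the same moments, so $\theta_T$ agrees on them. Both values are polynomials in $\lambda$. Taking $\lambda=1$ gives
$$
\theta_T(f)=\theta_T(\Pi f)=P\big((m_{ab})\big)
$$
for a polynomial $P$ with rational coefficients.

Give $m_{ab}$ the weight $a+b+1$, and split $P=\sum_{d\le D}P_d$ into weighted homogeneous parts, with $P_D\ne0$ unless $P=0$. We show that no part has weight above $k$.

Call a measure a *checkerboard* if its density is constant on the cells of a rectangular grid. For a nonnegative checkerboard $\mu$ with mass $w>0$ and unnormalized marginal distribution functions $F_1,F_2$, put $\mathcal M_{ab}=\int F_1^aF_2^b\,d\mu$. Passing to its copula and using homogeneity gives
$$
\theta_T(\mu)=\sum_dw^{k-d}P_d(\mathcal M).
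$$
Suppose that $P_D\neq0$ with $D>k$, and multiply by $w^{D-k}$. Both sides are then polynomials in the cell masses, so the identity extends to signed masses.

Take a checkerboard copula and add a cell of mass $-1$ to its north-east. Then $w=0$ and $\mathcal M_{ab}=m_{ab}+e_{ab}$, where the constants $e_{ab}$ do not depend on the copula. Hence $P_D((m_{ab}+e_{ab}))=0$. By approximation, this holds for all densities $1+\sum_{1\le a,b<k}\lambda_{ab}L_a(u)L_b(v)$ with small coefficients. Their moments fill an open set, so $P_D=0$, a contradiction.

Thus $T_0=\sum_{d\le k}M_{00}^{\,k-d}P_d((M_{ab}))$ is of Spearman type and has order at most $k$. Under any checkerboard copula, $T_0/n^k$ and $T/n^k$ have the same limit. Let $c'$ denote the coefficients of $T-T_0$ on patterns of length $k$. Then $\frac1{k!}\int c'\,d\mu^{\otimes k}=0$ for every nonnegative checkerboard $\mu$. Take $k$ cells arranged as a pattern $\sigma$. The coefficient of the product of their masses is $c'(\sigma)$, so $c'=0$.

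**Part ii.** The jumps in (B.3) vanish by the assumption on type II. So $G_{e,g}$ extends to an absolutely continuous function of $y\in[0,1]$. Fix $x$, let $\boldsymbol v$ and $\boldsymbol v'$ differ in one coordinate, and set
$$
E_g(y)=G_{e,g}(x,y;\boldsymbol v,\boldsymbol u)-G_{e,g}(x,y;\boldsymbol v',\boldsymbol u).
$$
Changing one $u_i$ changes $E_g$ by an integral of values of $c$ on pairs of type III. So $E_g$ does not depend on $\boldsymbol u$, and (B.3) gives $E_g'=E_{g+1}$. Hence $E_0$ is a polynomial of degree less than $k$.

It follows that, for $b\ge k$, the function
$$
H_e(x)=\int_0^1G_{e,0}(x,y;\boldsymbol v)L_b(y)\,dy
$$
does not depend on $\boldsymbol v$. By (B.2), $H_e'=H_{e+1}$, so $H_0$ is a polynomial of degree less than $k$. Thus $G_{0,0}$ is orthogonal to $L_a(x)L_b(y)$ whenever $a,b\ge k$.

If two copula densities have the same conditional moments of orders below $k$ in both directions, their difference has nonzero Legendre coefficients only for $a,b\ge k$. By (B.1), $\theta_T$ is constant on the segment joining them. $\square$

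## Appendix C. Proof of Theorem 1

In the reductions, we repeat each call logarithmically many times and take majorities. Constant factors in the number of rows are absorbed by adding dummy columns.

**Part i.** After ranking, each $M_{ab}$-matrix is the product of a $p\times n$ and an $n\times p$ matrix. Split it into $\lceil n/p\rceil$ square products, and then evaluate the polynomial entrywise.

**The bound $np^2$ in part iii.** By Lemma 2, $c(\mathcal X,\mathcal Y)\ne0$ for a pair of type II or III. Take a hypergraph on $\mathbb Z_N$. We construct $O(N^2)$ rows, and queries indexed by $j,l\in\mathbb Z_N$, such that
$$
\Gamma(j,l)=\#\{(\alpha,\beta):\ \alpha,\ \alpha+j,\ \beta,\ \beta+l\text{ form a tetrahedron}\}. \tag{C.1}
$$
Below, "if $\{\cdot,\cdot,\cdot\}$" means that the triple must be an edge. When it is not, the row gets a private key or the bit 0. Each role in neither cluster has a single row.

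For type II, the roles $o$ and $t$ each have $N^2$ rows.

| Row | $\mathcal X$-query $j$ | $\mathcal Y$-query $l$ |
|---|---|---|
| $o:(\alpha,\beta)$ | key $\alpha+j$ if $\{\alpha,\alpha+j,\beta\}$ | key $\beta+l$ if $\{\alpha,\beta,\beta+l\}$ |
| $t:(\alpha',\beta')$ | key $\alpha'$ if $\{\alpha'-j,\alpha',\beta'\}$ | key $\beta'$ if $\{\alpha',\beta'-l,\beta'\}$ |

Every other cluster role has one row for each key in $\mathbb Z_N$.

For type III, the roles $o$, $t$ and $s$ each have $N^2$ rows.

| Row | $\mathcal X$-query $j$ | $\mathcal Y$-query $l$ |
|---|---|---|
| $o:(\alpha,\beta)$ | key $(\alpha+j,\beta)$ if $\{\alpha,\alpha+j,\beta\}$ | key $(\alpha,\beta+l)$ if $\{\alpha,\beta,\beta+l\}$ |
| $t:(\alpha',\beta)$ | key $(\alpha',\beta)$ | bit 1 if $\{\alpha',\beta,\beta+l\}$ |
| $s:(\alpha,\beta')$ | bit 1 if $\{\alpha,\alpha+j,\beta'\}$ | key $(\alpha,\beta')$ |

Every other cluster role has one row for each key in $\mathbb Z_N^2$.

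In both cases, the row $(\alpha,\beta)$ of role $o$ determines the rest of an accepted transversal, with $\alpha'=\alpha+j$ and $\beta'=\beta+l$. The four conditions are the four triples of $\alpha,\alpha',\beta,\beta'$. This proves (C.1).

Since $\gamma\ge2$, we can split the queries on each side into groups of size $p\asymp N^{2/\gamma}$. Apply Lemma 1 to the $O(N^2/p^2)$ pairs of groups. An $O(np^{2-\epsilon})$ algorithm with $\epsilon<1$ would detect a tetrahedron in time $O(N^{4-2\epsilon/\gamma})$, contrary to (C1).

**A matching problem.** For the remaining claims, consider $p$ partial matchings $E_j$ between two sets of size at most $n$, and $p$ pairs of subsets $(A_l,B_l)$. The problem is to compute all the numbers $|E_j\cap(A_l\times B_l)|$.

A pair of type I with $c(\mathcal X,\mathcal Y)\neq0$ solves it through Lemma 1. Index the rows of role $o$ by the first set, and those of every other cluster role by the second. Give each remaining role a single row. In query $j$, a row indexed by the second set has its index as key. A row of role $o$ has its partner in $E_j$ as key, or a private key if it is unmatched. In query $l$, the bits of the roles $o$ and $t$ indicate $A_l$ and $B_l$. Then $\Gamma(j,l)=|E_j\cap(A_l\times B_l)|$.

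If $T$ is not of regression type, $\theta_T$ is not a function of the moments $m_{ab}$, $a,b<k$. So Lemma 2 provides such a pair. If $T$ is only assumed not to be of Spearman type, apply Lemma 2 repeatedly to lower its order. The process cannot reach a constant. Hence $T-T_0$ has such a pair for some $T_0$ of Spearman type. For $\gamma\ge1$, subtracting the $T_0$-matrices costs $O(np^{1.38})$.

**The bound $np^{3/2}$ in parts ii and iii.** Let $P=\lceil N^\eta\rceil$ and $W=\lceil P^{2\gamma-1}\rceil$, with $\eta>0$ so small that $P^2,W\le N$. Cover the quadruples of vertices $(\alpha,\alpha',\beta,l)$ by $O(N^4/(P^4W))$ boxes with sides $P,P,W,P^2$.

Within a box, the matching indexed by $j=(\alpha,\alpha')$ joins $(\alpha,\beta)$ to $(\alpha',\beta)$ whenever $\{\alpha,\alpha',\beta\}$ is an edge. The set $A_l$ contains the pairs $(\alpha,\beta)$ that form an edge with $l$, and $B_l$ contains the pairs $(\alpha',\beta)$ that do. The box contains a tetrahedron exactly when $\Gamma(j,l)>0$ for some $j=(\alpha,\alpha')$ and $l$ such that $\{\alpha,\alpha',l\}$ is an edge.

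Here $p\asymp P^2$ and $n\asymp PW$, so the volume of a box is of order $np^{3/2}$. An $O(np^{3/2-\epsilon})$ algorithm with $\epsilon<0.1$ would process it in time $O(np^{3/2-\epsilon}+p^2)$. Since $\gamma>1/2$, this is smaller than the volume by a fixed power of $N$, contrary to (C1).

**Part iv.** After adding at most two dummy variables, split the variables into equal groups $u,v,w$, and put $m=q^{N/3}$. A monomial of degree at most three either omits a group or is linear in each group. So the polynomial has the form
$$
f_1(u,w)+f_2(v,w)+f_3(u,v)+\langle w,J(u,v)\rangle .
$$
Draw independent uniform vectors $\phi(u),\psi(v)\in\mathbb F_q^{N/3}$ for all $u$ and $v$. Add $\phi(u)+\psi(v)$ to $J$, and compensate in $f_1$ and $f_2$.

For fixed $u$, the $m$ values $J(u,v)$ are now independent and uniform on a set of size $m$, and likewise for fixed $v$. With high probability, each level set of $J$ is therefore a bipartite graph of degree $O(\log m)$. Greedy edge colouring splits all pairs $(u,v)$ into $O(qm\log m)$ matchings, on each of which $J$ and $f_3$ are constant.

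For $l=(w,a_1,a_2)$, take $A_l=\{u:f_1(u,w)=a_1\}$ and $B_l=\{v:f_2(v,w)=a_2\}$. The number of zeros is the sum of $\Gamma(j,l)$ over the indices with $a_1+a_2+f_3+\langle w,J\rangle=0$. Both dimensions of this matching problem are $O(q^2m\log m)$, which gives the stated time. $\square$

## Appendix D. Proof of Theorem 2

**Part i.** Take queries on $m$ rows as in (1). Create a left feature for each $j$ and a right feature for each $l$. Each class has three blocks of $m$, $m$ and $18m$ rows. In every feature, the six blocks occupy successively higher ranges of values. Inside the blocks, the left and right features are ordered as follows.

| | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| Class 1 | $(x_j^+,y_l^+)$ | $(x_j^-,y_l^-)$ | (increasing, increasing) |
| Class 2 | $(x_j^+,y_l^-)$ | $(x_j^-,y_l^+)$ | (increasing, decreasing) |

For two features on the same side, discordant pairs of rows occur only inside the small blocks. So $\hat\tau_1,\hat\tau_2,\hat\tau\ge0.99$, and the score is at most $0.01$.

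For a left and a right feature, $\hat\tau_1\ge0.99$ for the same reason. The last block is entirely discordant. It holds at least $80\%$ of the pairs in class 2 and at least $19\%$ of all pairs. Pairs from different classes are concordant and make up at least half of all pairs. Hence $\hat\tau_2\le-0.6$ and $0\le\hat\tau\le0.62$. As $\hat\tau$ lies between $\hat\tau_2$ and $\hat\tau_1$, identity (1) gives
$$
\hat w_{j,l}=\frac{\hat\tau_1-\hat\tau_2}{2}=\frac{\binom{18m}2+2\,\Gamma(j,l)}{\binom{20m}2}\ge0.8 .
$$
A top couple therefore maximizes $\Gamma$, and we can test directly whether its count is positive. The type II reduction of Appendix C gives the first claim.

For the second claim, encode the matching $E_j$ by keys as in Appendix C. Let query $l$ give one common key to the rows in $A_l$ and $B_l$, and private keys to the others. The scores then solve the matching problem, and the reduction with boxes applies.

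**Part ii.** For the upper bound, each of the $K+1$ Kendall matrices is, up to scaling, a Gram matrix of sign vectors of length at most $n^2\le p^{0.3}$.

For the lower bound, take a formula with $N$ variables and $D=O(N)$ clauses. Split the variables into two groups of size $N_1=\lceil(N+6)/(2+\kappa)\rceil$ and a third of size $N-2N_1$. Index their assignments by $j$, $l$ and $h$. The number of clauses left unsatisfied is
$$
z=\sum_{i=1}^Du_{ji}v_{li}t_{hi},
$$
where each bit indicates that a partial assignment does not satisfy clause $i$.

Create a left feature for each $j$ and a right feature for each $l$, so that $p=2^{N_1+1}$. Use $K'=40\cdot2^{N-2N_1}$ classes. Then $K'\le p^\kappa$ and $K'p^2\asymp p^{2+\kappa}\asymp2^N$. Each class has $2b$ rows, where $b$ is the largest multiple of 4 with $2bK'\le n$. For large $N$, $b\ge8D$.

Every length divisible by 4 admits a permutation with Kendall statistic zero: arrange four equal blocks as $2413$, two increasing and two decreasing. Split a class into $b$ pairs of rows. Order these pairs increasingly in the left features, and by such a permutation in the right features. The orders inside the pairs encode two sign vectors, and the within-class value of $Q$ is their inner product.

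For bits $u,v$ we have
$$
4uv=\big\langle(2u-1,\,2u-1,\,1,\,1),\ (2v-1,\,1,\,2v-1,\,1)\big\rangle .
$$
Apply this with $u=u_{ji}t_{hi}$ and $v=v_{li}$, and fill the remaining coordinates with constants. For each $h$ we obtain four classes in which the couple $(j,l)$ has $Q=\pm4(z-1)$ and $Q=\pm4(z-D)$.

In the remaining $90\%$ of the classes, the left features increase. The right features increase in half of these classes and decrease in the other half. Finally, give the classes disjoint ranges of values, in increasing order for the left features and in an order with Kendall statistic zero for the right features.

For a left and a right feature, all contributions to the pooled $\hat\tau$ cancel. For integers $0\le z\le D$,
$$
|z-1|+|z-D|=D-1+2\cdot\mathbb 1\{z=0\}.
$$
Consequently,
$$
\hat w_{j,l}=0.9+\frac{8}{K'\binom{2b}2}\sum_h\big(D-1+2\cdot\mathbb 1\{z=0\}\big).
$$
For two features on the same side, $\hat\tau\ge0.99$ and $90\%$ of the classes have coefficient 1. Their score is at most $0.21$.

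So, if the formula is satisfiable, a top couple $(j,l)$ extends to a satisfying assignment, which we find by trying every $h$. Building the data takes time $p^{1+\gamma+o(1)}$, and $1+\gamma<2+\kappa$. An $O(Kp^{2-\epsilon})$ algorithm would thus save a fixed fraction of the exponent $N$ at every clause density, contrary to (C2). $\square$

## Appendix E. Proof of Theorem 3

Choose $a$ with $r<a<(1-d-\xi)/2$, and put $\rho=c_0n^{-r}$ and $\epsilon=(a-r)/40$. With probability tending to one, every class has at least $c_1n/(2K)$ rows. If $w_{j,l}=0$, all the population coefficients of that couple coincide. Hoeffding's (1963) inequality bounds the probability that a Kendall coefficient on $m$ rows deviates by more than $t$ by $2\exp(-\lfloor m/2\rfloor t^2/2)$. By a union bound, with probability tending to one,
$$
|\hat\tau_h(j,l)-\hat\tau(j,l)|\le n^{-a}\quad\text{for all }h\text{ and all couples with }w_{j,l}=0 .
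$$
We work on this event. Every couple in $\hat{\boldsymbol S}$ has $|\hat\tau_h-\hat\tau|>\rho$ for some $h$.

Fix $h$, and define random sign vectors $A,B\in\{\pm1\}^p$ as follows. With probability $1/2$, draw two distinct rows of class $h$ and let $A=B$ be the signs of their differences. Otherwise, draw two distinct rows of the whole sample and let $A=-B$ be those signs. Then $\mathbb EA_jB_l=e_{jl}$, where $e_{jl}=(\hat\tau_h(j,l)-\hat\tau(j,l))/2$ and $e_{jj}=0$.

Let $m=2\lceil\log p/(20\log n)\rceil$, so that $p^{0.1}\le n^m\le n^2p^{0.1}$. Multiplying $m$ independent copies coordinatewise replaces $e_{jl}$ by $e_{jl}^m\ge0$.

Split the features into groups of size $g=\lceil p^\epsilon\rceil$, and put $\delta=(\rho/2)^m$. For large $n$ we have $(\rho n^a)^m\ge p^{3\epsilon}\ge4g^2$ and $\delta^{-2}\le n^m$. The sum of $e_{jl}^m$ over a pair of groups therefore exceeds $\delta$ if some $|e_{jl}|>\rho/2$. It is at most $\delta/4$ if all the corresponding $w_{j,l}$ vanish.

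By Hoeffding's inequality, $O(g^4\delta^{-2}\log p)=O(n^2p^{0.15}\log p)$ independent draws estimate all these sums, for all $h$, with error below $\delta/4$ and probability tending to one. For each class, forming the group sums costs $n^2p^{1.15+o(1)}$. The estimates then take $O(n^2\log p)$ rectangular matrix products, each costing $(p/g)^{2+o(1)}$.

Retain the pairs of groups whose estimate exceeds $\delta/2$ for some $h$. There are at most $2p$ of them, and they contain all of $\hat{\boldsymbol S}$. Compute their $O(pg^2)$ scores exactly. Since $K\le n$, the total time is $O(n^3p^{2-\epsilon})$. $\square$
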